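# The cost of differencing in varying-coefficient partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Wu (2008) remove the $d$ nonparametric coefficients of a varying-coefficient partially linear model by differencing $d+1$ neighboring observations, with weights that depend on the covariates. We ask what this costs in efficiency, and how a window of $M=d+k$ observations should be weighted. Suppose that the parametric covariates have a linear, conditionally homoscedastic regression on the others. Then the weights enter the asymptotic variance through a scalar inflation factor $V$ and a within-subject term, which vanishes in several common cases. For every covariate distribution in general position, and all weights computed from the covariates in the window, we prove that
$$V\ \ge\ \frac{M}{d+1}\Big(\frac1k+\frac1{k+1}+\cdots+\frac1M\Big).$$
At $d=1$ the right side is the classical optimum of Hall, Kay and Titterington (1990). We then propose a weighting scheme in closed form. For fixed $d$ and covariates with finite second moments, it has $V=1+d/(2M)+o(1/M)$. For centered Gaussian covariates, it has $V\sim2\log(M/k)$ as $M/k\to\infty$. Neither result can be improved to leading order, even by weights that use all the covariates in the sample.

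**Keywords:** Difference sequence, Hoeffding decomposition, longitudinal data, recursive residuals, varying-coefficient partially linear model.

**AMS Subject Classification:** 62G08, 62G20.

## 1 Introduction

Longitudinal measurements are often sparse within each subject but dense once the subjects are pooled. Neighbors in the pooled sample then share nearly the same time effect, which can be cancelled by a difference. This needs no smoothing and very little smoothness. Its price is a larger variance.

Consider the model
$$y(t)=x(t)^T\alpha(t)+z(t)^T\beta+\varepsilon(t),\qquad t\in[0,1],\tag{1}$$
where $\alpha(\cdot)$ has $d$ unknown components and $\beta$ is the parameter of interest. When $x\equiv1$, a contrast of two neighbors removes $\alpha$. For general $x$, Fan and Wu (2008) take $d+1$ neighbors and use the contrast that annihilates their covariates. In their simulation with $d=2$, the resulting variances are about twice those of an oracle (see Section 4). They note that with $d+k$ neighbors the contrast is no longer unique, and that optimal weights are difficult to find. We study how the unavoidable loss depends on $d$ and $k$, and which weights achieve it.

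The case $x\equiv1$ is well understood. Hall, Kay and Titterington (1990) showed that the best difference sequence of order $k$ gives the factor $1+1/(2k)$ in variance estimation. Yatchew (1997) obtained the same factor for $\beta$, and Wang, Brown and Cai (2011) let the order grow. Dai, Tong and Zhu (2017) and Zhou, Cheng, Dai and Tong (2018) studied the choice of sequence when bias also matters. All of these works use one deterministic sequence throughout the sample. For general $x$, Lam and Fan (2008) used covariate-dependent differences as a starting value, and Peng, Xie and Zhao (2018) fitted constant coefficients within disjoint groups. Disjoint groups of size $M=d+k$ give the factor $M/k$, whatever the covariates.

With general $x$ the weights are random, and those of overlapping windows are dependent, so the problem is no longer one of choosing an autocorrelation sequence. We know of no earlier lower bound or optimal scheme in this setting. Our results are as follows.

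- For all covariate distributions in general position, weights computed within the window obey a harmonic-sum lower bound. It contains the bound of Hall et al. as the case $d=1$.
- For fixed $d$, wide windows and finite second moments, an explicit scheme has half the excess variance of disjoint groups, and this is optimal to first order.
- For centered Gaussian covariates and $M/k\to\infty$, the same scheme has factor $2\log(M/k)$ to leading order, in place of $M/k$. This is again optimal.

The lower bound adapts the decomposition of Hoeffding (1948) and Efron and Stein (1981) to random matrices whose rows are indexed by the observations. The scheme uses the recursive residuals of Brown, Durbin and Evans (1975). Residuals of overlapping least squares fits have been analyzed by Bellec, Du, Koriyama, Patil and Tan (2024) when dimension and sample size grow proportionally. We need a finite-sample identity that remains informative with a single residual degree of freedom.

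Section 2 defines the estimators. Section 3 states their sampling properties, and Section 4 compares the bounds with published simulations. Technical conditions and proofs are collected in the Appendix.

## 2 Difference-based estimation with several varying coefficients

Pool the $N$ observations on $n$ subjects and sort them by time as $(t_j,x_j,z_j,y_j)$, $j=1,\dots,N$. Let $F$ be the distribution of $x(t)$. Throughout, we assume that $F$ is in general position:

**[G]** Any $d$ independent draws from $F$ are linearly independent with probability one.

This covers $x\equiv1$, covariates with a density, and an intercept together with covariates that have a density.

For a finite index set $I$, let $K_I$ be the space of vectors $w$ supported on $I$ with $\sum_jw_jx_j=0$. Let $P_I$ be the orthogonal projection onto $K_I$, let $D_I$ be the coordinate projection onto $I$, and let $H_I=D_I-P_I$ be the hat matrix. Fix $k\ge1$, put $M=d+k$, and call $I_i=\{i-M+1,\dots,i\}$ the $i$-th window. The $j$-th coordinate vector is $e_j$, and $\|\cdot\|$ is the Frobenius norm.

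### 2.1 Weighting schemes

One may take several contrasts $w\in K_{I_i}$ from a window and give them different lengths. Least squares on the differenced data depends on them only through the sum of the matrices $ww^T$.

We therefore define a *scheme* to be a bounded measurable map $\Psi$ from $M\times d$ matrices to positive semidefinite $M\times M$ matrices, such that
$$\Psi(X)X=0,\qquad E\operatorname{tr}\Psi(X)=1,$$
where the expectation is over independent rows from $F$. Let $\Psi_i$ be $\Psi$ evaluated at the covariates of $I_i$ and placed in the rows and columns $I_i$. With $Z$ the matrix whose rows are $z_j^T$, the difference-based estimator is
$$\hat\beta=(Z^TAZ)^{-1}Z^TAy,\qquad A=\sum_{i=M}^N\Psi_i.\tag{2}$$
The estimator of Fan and Wu has $k=1$ and $\Psi_i=P_{I_i}$.

To measure the cost of a scheme, take $x_j$, $j\in\mathbb Z$, independent from $F$, and let $A=\sum_{i\in\mathbb Z}\Psi_i$. Then $EA_{00}=1$. The *inflation factor* is
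$$V(\Psi)=\sum_{|i|<M}E\operatorname{tr}(\Psi_0\Psi_i)=E\sum_lA_{0l}^2.\tag{3}$$
It is a convex function of $\Psi$.

We also use a benchmark in which the weights may depend on all the covariates. For positive semidefinite $A$, write $\operatorname{er}(A)=(\operatorname{tr}A)^2/\|A\|^2$ for its effective rank, with $\operatorname{er}(0)=0$. Define
$$R_b=E\sup\operatorname{er}(\Phi_1+\cdots+\Phi_b),\qquad V_*=\lim_{b\to\infty}b/R_b,$$
where the supremum is over all positive semidefinite $\Phi_i$ with range in $K_{I_i}$.

For positive semidefinite matrices, $\|A\|^2+\|B\|^2\le\|A+B\|^2$. The Cauchy–Schwarz inequality then gives
$$\operatorname{er}(A+B)\le\operatorname{er}(A)+\operatorname{er}(B).\tag{4}$$
Thus $R_b$ is subadditive, the limit exists, and $V_*=\sup_bb/R_b$. For any scheme, the law of large numbers gives $\operatorname{er}(\Psi_1+\cdots+\Psi_b)/b\to1/V(\Psi)$ almost surely. Hence $V(\Psi)\ge V_*$.

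### 2.2 The proposed scheme

Let $r_i=P_{I_i}e_i/|P_{I_i}e_i|$. Then $r_i^Ty$ is the standardized error in predicting $y_i$ from the regression of $y$ on $x$ over the preceding $M-1$ observations. Moreover,
$$r_ir_i^T=P_{I_i}-P_{I_i\setminus\{i\}}.$$
We propose
$$\Psi_i^\dagger=\tfrac12\big(\Psi_i^P+\Psi_i^r\big),\qquad \Psi_i^P=P_{I_i}/k,\qquad \Psi_i^r=r_ir_i^T,\tag{5}$$
with the value zero on degenerate windows. The scheme averages the residual mean square of a window and its squared recursive residual. It requires no knowledge of $F$.

When $k=1$, (5) is the scheme of Fan and Wu. When $x\equiv1$, the two parts give $A$ the entries $-(M-\ell)/(Mk)$ and $-\ell/(Mk)$ at lag $\ell=1,\dots,k$. Their average is $-1/(2k)$, which is exactly the optimal quadratic form of Hall et al. (1990).

## 3 Sampling properties

### 3.1 Asymptotic normality

Write $z(t)=\Gamma(t)^Tx(t)+u(t)$, where $u(t)$ has conditional mean zero and conditional covariance $\Omega(t)$ given $x(\cdot)$. Let $\sigma^2(t)=\operatorname{Var}\varepsilon(t)$ and $a(x)=E(A_{00}\mid x_0=x)$. For a generic subject observed at times $s_1,\dots,s_J$, put
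$$B=E\sum_j\Omega(s_j),\qquad\Sigma_1=E\sum_j\sigma^2(s_j)\Omega(s_j),$$
$$\Sigma_2=E\sum_{j\ne l}a(x(s_j))\,a(x(s_l))\,\varepsilon(s_j)\varepsilon(s_l)\,u(s_j)u(s_l)^T.$$

**Theorem 1.** *Under Conditions (i)–(v) in the Appendix, for any fixed scheme,*
$$\sqrt n(\hat\beta-\beta)\xrightarrow{\mathcal L}N\big(0,\ B^{-1}\{V(\Psi)\Sigma_1+\Sigma_2\}B^{-1}\big).$$

An oracle that regresses $u^T\beta+\varepsilon$ on $u$ has the same limit with $V=1$ and $a\equiv1$.

**Remark 1.** The term $\Sigma_2$ vanishes if each subject is observed once, if the errors are uncorrelated, or if $u(s)$ and $u(t)$ are conditionally uncorrelated for $s\neq t$. It does not depend on the scheme if $x\equiv1$. In these cases, minimizing $V$ minimizes the asymptotic covariance matrix. Otherwise our optimality statements concern only its first term. The results below are about (3) and do not need Conditions (i)–(v).

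### 3.2 A lower bound for every covariate distribution

**Theorem 2.** *Assume [G].*

*[a] Every scheme satisfies*
$$V(\Psi)\ \ge\ \frac{M}{d+1}\sum_{j=k}^{M}\frac1j.\tag{6}$$

*[b] The scheme of Fan and Wu satisfies*
$$V\ \ge\ \frac{2(d+2)}{d+1}\sum_{j=2}^{d+2}\frac1j-1\ \ge\ 2\log d-3.\tag{7}$$

No moment condition is needed. At $d=1$, (6) reads $V\ge1+1/(2k)$, with equality for $x\equiv1$ and the scheme (5). At $k=1$ it reads
$$V\ge1+\frac12+\cdots+\frac1{d+1}.$$
So no scheme on $d+1$ neighbors keeps its efficiency bounded away from zero as $d$ grows, however favorable the covariate distribution.

### 3.3 Wide windows

**Theorem 3.** *Assume [G].*

*[a] For all $d$ and $k$,*
$$1+\frac{d}{2M-1-d}\le V_*\le V(\Psi^P)\le\frac Mk.$$

*[b] If $F$ is fixed and has finite second moments, then as $M\to\infty$,*
$$V(\Psi^\dagger)=1+\frac d{2M}+o(M^{-1}).$$

Thus $\Psi^\dagger$ is optimal to first order, and the optimal constant does not depend on $F$. The proof also shows that each half of (5), used alone, has excess $2d/(3M)$ to first order. The averaging is therefore essential.

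### 3.4 Narrow windows

**Theorem 4.** *Let $F$ be a centered nonsingular normal distribution.*

*[a] There is an absolute constant $C$ such that $V(\Psi^\dagger)\le2\log(M/k)+C$ for all $d$ and $k$.*

*[b] Along any sequence with $M/k\to\infty$, we have $V_*\ge(2-o(1))\log(M/k)$.*

In this regime $V(\Psi^\dagger)/V_*\to1$. Taking $k=1$ and using (7), the estimator of Fan and Wu has
$$V=2\log d+O(1)$$
for Gaussian covariates. No other distribution satisfying [G] lowers this by more than a bounded amount.

**Corollary 1.** *For centered nonsingular normal $F$, there are absolute constants $c,C>0$ such that, for all $d$ and $k$,*
$$c\log(1+d/k)\le V_*-1\le\inf_\Psi V(\Psi)-1\le C\log(1+d/k).$$

**Remark 2.** We do not determine the exact minimum of $V$ at fixed $d\ge2$ and $k$. Nor do we know whether the constant 2 in Theorem 4[b] holds for every $F$. For general $F$, (6) gives the constant 1 for schemes.

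## 4 Numerical illustration

Table 1 evaluates the bounds for the narrowest window.

**Table 1:** Inflation factors when $k=1$.

| $d$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Lower bound (6), any scheme | 1.50 | 1.83 | 2.45 | 3.02 | 3.65 |
| Lower bound (7), Fan and Wu's scheme | 1.50 | 1.89 | 2.72 | 3.59 | 4.64 |
| Disjoint groups, exact | 2 | 3 | 6 | 11 | 21 |

We ran no new simulation, but Example 5.2 of Fan and Wu (2008) provides a check. It has $d=2$, an expected total of 2120 observations, an average error variance of 0.895, and $\Omega=\operatorname{diag}(0.75,0.25)$. If its covariates are drawn afresh at each visit, the oracle standard deviations are 0.0237 and 0.0411. The six pairs of standard deviations in their Table 3 average 0.0335 and 0.0577. The implied inflation factors, 1.99 and 1.97, lie just above the bound 1.89.

## Appendix

Theorem 1 uses the following conditions.

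(i) Subjects are independent and identically distributed. The number $J\ge1$ of visits is bounded. Given $J$, the times are independent with a common density. The number and times of visits are independent of the processes $(x,z,\varepsilon)$.

(ii) For every $t$, $x(t)$ has distribution $F$, which has finite second moments.

(iii) $E\{u(t)\mid x(\cdot)\}=0$ and $E\{u(t)u(t)^T\mid x(\cdot)\}=\Omega(t)$, where $\Omega$ is nonrandom, continuous and positive definite. Also, $E\{|u(t)|^4\mid x(\cdot)\}$ is uniformly bounded.

(iv) The process $\varepsilon$ is independent of $(x,z)$ and has mean zero and uniformly bounded fourth moments.

(v) The functions $\alpha$ and $\Gamma$ are Hölder continuous with exponents $\kappa,\kappa'>0$, where $\kappa+\kappa'>1/2$.

Below, $C$ denotes a constant that may change from line to line, and $[\nu]=\{1,\dots,\nu\}$.

**Proof of Theorem 1.** We may assume $\kappa,\kappa'\le1/2$. Let $\mathcal D$ be the numbers and times of visits. Put $\mu_j=x_j^T\alpha(t_j)$, and write $Z=G+U$, where $G$ has rows $x_j^T\Gamma(t_j)$. The matrix $A$ is positive semidefinite with bounded operator norm.

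Since $\Psi_i$ annihilates the covariates of its window,
$$E(\mu^TA\mu\mid\mathcal D)\le C\sum_i(t_i-t_{i-M+1})^{2\kappa}\le CN^{1-2\kappa}.$$
The last step uses concavity and $\sum_i(t_i-t_{i-M+1})\le M$. Likewise $\operatorname{tr}(G^TAG)=O_p(N^{1-2\kappa'})$. By the Cauchy–Schwarz inequality,
$$G^TA\mu=O_p(N^{1-\kappa-\kappa'})=o_p(\sqrt n).$$
Given $\mathcal D$ and all the processes $x(\cdot)$, the terms $U^TA\mu$ and $G^TA\varepsilon$ have mean zero. Their second moments are at most $C\mu^TA\mu$ and $C\operatorname{tr}(G^TAG)$, so both terms are $o_p(\sqrt n)$. Also $Z^TAZ=U^TAU+o_p(n)$. It remains to treat $U^TAU$ and $U^TA\varepsilon$.

Call a subject *isolated* if the neighborhoods $\{l:|l-j|<M\}$ of its observations $j$ are disjoint, lie in $[N]$, and have all their other observations from distinct other subjects. Given the numbers of visits, the sorted order is a uniform random permutation. Hence the expected number of subjects that are not isolated is $O(1)$.

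Put $q_j=\sum_lA_{jl}u_l$. For observations $j\ne j'$ of an isolated subject, Condition (iii) gives, conditionally on $\mathcal D$,
$$Eu_jq_j^T=\Omega(t_j),\qquad Eq_jq_j^T=\sum_lE(A_{jl}^2)\,\Omega(t_l),\qquad Eq_jq_{j'}^T=E\{a(x_j)a(x_{j'})u_ju_{j'}^T\}.$$
By uniform continuity of $\Omega$, replacing $\Omega(t_l)$ by $\Omega(t_j)$ causes a total error of $o(n)$. Now (3) and the law of large numbers yield, in probability,
$$n^{-1}E(U^TAU\mid\mathcal D)\to B,\qquad n^{-1}\operatorname{Var}(U^TA\varepsilon\mid\mathcal D)\to V\Sigma_1+\Sigma_2.$$

Both statistics are sums over windows. Given $\mathcal D$, joining the windows that share a subject gives a dependency graph of bounded degree. So the entries of $U^TAU$ have conditional variance $O(n)$, and $U^TAU/n\to B$. The summands of $U^TA\varepsilon$ are centered with bounded third moments. A sum of $O(n)$ such variables, with a dependency graph of bounded degree and variance of order $n$, is asymptotically normal (Chen and Shao, 2004). Apply this to linear combinations, using Chebyshev's inequality where the limiting variance is zero. ∎

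**Proof of Theorem 2.** The idea is to compare a scheme with its symmetrizations over larger samples, whose ranks are known.

*Step 1: a decomposition.* Consider square-integrable random symmetric matrices indexed by $\mathbb Z$ that involve finitely many rows and covariates. Use the inner product $\langle B,B'\rangle=E\operatorname{tr}(BB')$, with norm $\|\cdot\|_2$.

Let $\mathcal E_j$ set row and column $j$ to zero and integrate out $x_j$. The $\mathcal E_j$ are commuting orthogonal projections. Hence the projections
$$\Pi_S=\prod_{j\in S}(1-\mathcal E_j)\prod_{j\notin S}\mathcal E_j,$$
indexed by finite sets $S$, are mutually orthogonal. Moreover $\Psi_i=\sum_{\emptyset\ne S\subset I_i}\Pi_S\Psi_i$.

A permutation $g$ of $\mathbb Z$ acts by relabeling rows, columns and covariates together. This action is isometric, and $g\Pi_S=\Pi_{gS}\,g$. A matrix $B$ in the range of $\Pi_S$ involves only the rows and covariates in $S$. For $|S|=s$, let $\operatorname{sym}B$ be the average of $gB$ over all bijections $g:S\to[s]$. Then $\|\operatorname{sym}B\|_2\le\|B\|_2$. Recalling that $I_M=[M]$, define
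$$\psi_s=\sum_{S\subset[M],\,|S|=s}\operatorname{sym}(\Pi_S\Psi_M),\qquad s=1,\dots,M.$$

*Step 2: sliding windows.* Let $\mathcal S_s$ be the family of $s$-subsets of $[M]$ that contain 1. It has $\binom{M-1}{s-1}$ members, and each $s$-subset of $[M]$ is a translate of exactly one of them. For $S\in\mathcal S_s$ put $C_S=\sum_i\Pi_S\Psi_i$.

Translation by $M-i$ carries $\Pi_S\Psi_i$ to $\Pi_{S+M-i}\Psi_M$. As $i$ ranges over the windows containing $S$, the set $S+M-i$ ranges over the translates of $S$ inside $[M]$. Consequently,
$$V=\sum_s\sum_{S\in\mathcal S_s}\|C_S\|_2^2,\qquad\psi_s=\sum_{S\in\mathcal S_s}\operatorname{sym}C_S.$$
The Cauchy–Schwarz inequality gives
$$V\ge\sum_{s=1}^M\|\psi_s\|_2^2\Big/\binom{M-1}{s-1}.\tag{8}$$

*Step 3: symmetrization.* For $\nu\ge M$, let $\bar\Psi_\nu$ be the average of $g\Psi_M$ over all injections $g:[M]\to[\nu]$. A given $s$-subset of $[M]$ is sent onto $[s]$ with probability $1/\binom\nu s$, and in that event by a uniform bijection. Therefore $\Pi_{[s]}\bar\Psi_\nu=\psi_s/\binom\nu s$. All $s$-subsets of $[\nu]$ contribute equally to the norm.

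On the other hand, $\bar\Psi_\nu$ has range in $K_{[\nu]}$, which has dimension $\nu-d$, and its expected trace is 1. Thus
$$\sum_{s=1}^M\|\psi_s\|_2^2\Big/\binom\nu s=\|\bar\Psi_\nu\|_2^2\ge\frac{E(\operatorname{tr}\bar\Psi_\nu)^2}{\nu-d}\ge\frac1{\nu-d}.\tag{9}$$

*Step 4: summation.* Since $\binom\nu s^{-1}-\binom{\nu+1}s^{-1}=\frac s{\nu+1}\binom\nu s^{-1}$, we have
$$\sum_{\nu\ge M}\frac M{\nu+1}\binom\nu s^{-1}=\frac Ms\binom Ms^{-1}=\binom{M-1}{s-1}^{-1}.$$
Multiply (9) by $M/(\nu+1)$, sum over $\nu\ge M$, and use (8):
$$V\ge\sum_{\nu\ge M}\frac M{(\nu+1)(\nu-d)}=\frac M{d+1}\sum_{j=k}^M\frac1j.$$
This proves [a].

For [b], the matrix $\Psi_M=P_{[M]}$ is invariant under permutations of $[M]$. So $\Pi_S\Psi_i$ is the same for all windows $I_i\supset S$, and it has squared norm $\|\psi_s\|_2^2\binom Ms^{-2}$. Hence
$$V=\sum_s\frac{\|\psi_s\|_2^2}{\binom Ms^2}\sum_{|i|<M}\binom{M-|i|}s=\sum_s\frac{\|\psi_s\|_2^2}{\binom Ms}\Big\{\frac{2(M+1)}{s+1}-1\Big\}.$$
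Here $\sum_s\|\psi_s\|_2^2/\binom Ms=\|\Psi_M\|_2^2=1$. Telescoping the sequence $\{(\nu+1)\binom\nu s\}^{-1}$ gives
$$\sum_{\nu\ge M}\frac1{(\nu+1)(\nu+2)\binom\nu s}=\frac1{(s+1)(M+1)\binom Ms}.$$
By (9) with $M=d+1$, and then partial fractions,
$$V+1\ge\sum_{\nu\ge d+1}\frac{2(d+2)^2}{(\nu+1)(\nu+2)(\nu-d)}=\frac{2(d+2)}{d+1}\sum_{j=2}^{d+2}\frac1j.\qquad∎$$

**Proof of Theorem 3.** [a] Let $A=\Phi_1+\cdots+\Phi_b$ be as in the definition of $R_b$. Row $j$ of $A$ lies in $K_{W_j}$, where $W_j=\{l:|l-j|<M\}$. So $A_{jj}$ is the inner product of that row with $P_{W_j}e_j$.

The Cauchy–Schwarz inequality gives $\operatorname{er}(A)\le\sum_j(P_{W_j})_{jj}$, a sum of $b+M-1$ terms. By exchangeability, each term has mean $1-d/(2M-1)$. This proves the lower bound. For $\Psi^P$ we have $0\preceq A\preceq(M/k)\mathrm{Id}$, so $V=E(A^2)_{00}\le M/k$.

[b] The scheme is invariant under nonsingular linear maps of $x$, so assume $Exx^T=\mathrm{Id}$. For a stationary banded random matrix $B$, put
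$$[\![B]\!]^2=M\,E\sum_lB_{0l}^2.$$
This is the expected sum of squares of rows $1,\dots,M$, and stationarity makes it invariant under transposition. Write $B\approx B'$ if $[\![B-B']\!]\to0$.

For a continuous function $g(\lambda)$ on $[0,1]$, let $T[g]$ have entries $M^{-1}g(|j-l|/M)\,x_j^Tx_l$ when $0<|j-l|<M$, and zero otherwise. Then $[\![T[g]]\!]^2\to2d\int_0^1g^2$. Let $A^P$ and $A^r$ be the matrices $A$ of the two halves of (5). We show that
$$A^P\approx\mathrm{Id}-T[1-\lambda],\qquad A^r\approx\mathrm{Id}-T[\lambda].\tag{10}$$
Their average is then $\approx\mathrm{Id}-T[1/2]$. Since $M(V-1)=[\![A-\mathrm{Id}]\!]^2$, it follows that $M\{V(\Psi^\dagger)-1\}\to d/2$.

For a window $I\ni j$, let $v_{I,j}$ have entries $x_j^Tx_l/M$ for $l\in I\setminus\{j\}$, and zero elsewhere. By the law of large numbers, $M|H_Ie_j-v_{I,j}|^2\to0$ in probability. Both $M|H_Ie_j|^2=M(H_I)_{jj}$ and $M|v_{I,j}|^2$ converge in probability to $|x_j|^2$, and their means converge to $d=E|x_j|^2$. They are therefore uniformly integrable, and
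$$M\,E|H_Ie_j-v_{I,j}|^2\to0,\qquad M\,E(H_I)_{jj}^2\to0.\tag{11}$$
Row 0 of $A^P$ is $k^{-1}\sum_{I\ni0}(e_0-H_Ie_0)$, and $M-|l|$ windows contain both 0 and $l$. As $M/k=1+O(1/M)$, the first half of (10) follows from (11) and Minkowski's inequality.

Next let $\Delta$ have rows $e_i-r_i$, so that
$$A^r=\mathrm{Id}-\Delta-\Delta^T+\Delta^T\Delta.$$
With $h_i=(H_{I_i})_{ii}$, we have
$$|e_i-r_i|^2=2(1-\sqrt{1-h_i})\le2h_i,\qquad|e_i-r_i-H_{I_i}e_i|=1-\sqrt{1-h_i}\le h_i.$$
By (11), $\Delta\approx L$, where $L$ is the lower triangular part of $T[1]$. Thus $\Delta+\Delta^T\approx T[1]$, and it remains to prove $\Delta^T\Delta\approx T[1-\lambda]$.

Rows $1,\dots,M$ of $\Delta^T\Delta$ involve only rows $1,\dots,2M$ of $\Delta$. On those rows, $\|\Delta-L\|=o_p(1)$ and $\|L\|=O_p(1)$. Hence rows $1,\dots,M$ of $\Delta^T\Delta-L^TL$ have norm $o_p(1)$. Now
$$(L^TL)_{jl}=M^{-2}x_j^T\Big(\sum_ix_ix_i^T\Big)x_l,$$
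where the sum is over $\max(j,l)<i<\min(j,l)+M$. Uniformly over subintervals of $[2M]$, the strong law gives $\sum_i(x_ix_i^T-\mathrm{Id})=o(M)$. Also $M^{-2}\sum_{j\le M}|x_j|^4=o_p(1)$, which controls the diagonal. So rows $1,\dots,M$ of $\Delta^T\Delta-T[1-\lambda]$ have norm $o_p(1)$.

We finally check that the square of this norm is uniformly integrable. For $T[1-\lambda]$, the sum of squares is at most twice an average of identically distributed integrable variables $(x_j^Tx_l)^2$. For $\Delta^T\Delta$, it is at most $4(\sum_{i=1}^{2M}h_i)^2$.

Split $[2M]$ into at most six runs of length at most $M/2$. For $i$ in a run ending at $b$, let $h_i'$ be the leverage of $x_i$ among $x_{b-M+1},\dots,x_i$. This set is contained in the $i$-th window and has more than $M/2$ members, so $h_i\le h_i'\le1$. Condition on this set, unordered, and on $x_{i+1},\dots,x_b$. The later variables $h_l'$ are then determined, while $h_i'$ has conditional mean at most $2d/M$.

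Using $e^h\le1+2h$ on $[0,1]$ and conditioning successively, we obtain $E\exp(\sum h_i')\le e^{2d}$ for each run. Hence all moments of $\sum_{i\le2M}h_i$ are bounded uniformly in $M$. This proves (10). ∎

For Theorem 4 we may take $F=N(0,\mathrm{Id})$. We need the following identity.

**Lemma 1.** *Let $|I|=d+k_1$ with $k_1\ge0$, and let $|I'|=M$. Put $\mathcal O=I\cap I'$, $\omega=|\mathcal O|$, and*
$$T=\operatorname{tr}(P_IP_{I'}),\qquad\tau=\operatorname{tr}(P_{I'}D_{\mathcal O}),\qquad Q=P_{I'}D_{I'\setminus I}P_{I'}.$$
*Then*
$$E\big\{T(|I\setminus I'|+\tau)-\operatorname{tr}(P_IQ)\big\}=k_1k\omega/M.\tag{12}$$

**Proof.** Both sides vanish if $k_1=0$, so let $k_1\ge1$. Let $X$ be the covariate matrix on $I\cup I'$, and put $Y_I=D_IX(X^TD_IX)^{-1}$. A perturbation $\dot X$ of $X$ gives
$$\dot P_I=-P_I\dot XY_I^T-Y_I\dot X^TP_I.$$

The field $\Xi=P_IP_{I'}D_{\mathcal O}X$ satisfies $\operatorname{tr}(X^T\Xi)=0$. Gaussian integration by parts therefore gives $E\operatorname{div}\Xi=0$. This step is valid because $\Xi$ is smooth outside a set of codimension at least two and has integrable derivatives. Indeed, $\|Y_I\|^2$ is a sum of reciprocals of $\chi^2_{k_1+1}$ variables, so $\|Y_I\|\in L^p$ for $p<2$, and likewise for $I'$.

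The linear maps $\dot X\mapsto B\dot XB'$ and $\dot X\mapsto B\dot X^TB'$ have traces $\operatorname{tr}B\operatorname{tr}B'$ and $\operatorname{tr}(B^TB')$. Differentiating $P_I$, $P_{I'}$ and $X$ in turn, and using $P_IY_I=0$, we obtain
$$\operatorname{div}\Xi=-k_1\operatorname{tr}(P_{I'}H_I)-T\operatorname{tr}(D_{\mathcal O}H_{I'})-\operatorname{tr}(P_IP_{I'}D_{\mathcal O}H_{I'})+dT.$$
The three traces equal $\tau-T$, $\omega-\tau$ and $\operatorname{tr}(P_IQ)$, respectively. Finally, $d+k_1-\omega=|I\setminus I'|$, and $E\tau=k\omega/M$ by exchangeability. ∎

**Proof of Theorem 4[a].** By convexity, it suffices to bound $V(\Psi^P)$ and $V(\Psi^r)$. Take $I=I_\ell$ and $I'=I_0$ with $1\le\ell<M$, so that $\omega=M-\ell$.

Since $Q\preceq P_{I'}$, (12) gives $(\ell-1)ET\le k^2$. Also $T\le k$. Therefore
$$V(\Psi^P)=\frac1k+\frac2{k^2}\sum_{\ell=1}^{M-1}E\operatorname{tr}(P_{I_0}P_{I_\ell})\le3+2\sum_{\ell=k+1}^{M-1}\frac1{\ell-1}\le5+2\log(M/k).\tag{13}$$

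Next, $V(\Psi^r)=1+2\sum_{\ell=1}^{M-1}E(r_0^Tr_\ell)^2$. Put $\delta=|P_{I_0}r_\ell|^2\le1$. Subtract (12) for $I_\ell\setminus\{\ell\}$ from (12) for $I_\ell$. The two identities have the same $\mathcal O$, $\tau$ and $Q$, so
$$E\big\{\delta(\ell+\tau)+\operatorname{tr}(P_{I_\ell\setminus\{\ell\}}P_{I_0})-r_\ell^TQr_\ell\big\}=k\omega/M.$$
Since $r_\ell^TQr_\ell\le\delta$, it follows that
$$(\ell-1)E\delta\le k\omega/M.\tag{14}$$

Rotating the rows of $X$ in $\mathcal O$ preserves the law of $X$ and fixes $e_\ell$. Hence $r_0^Tr_\ell$ has the same distribution as $\xi^Tr_\ell/|\xi|$, where $\xi=P_{I_0}\zeta$ and $\zeta$ is an independent standard normal vector on $\mathcal O$. Given $X$, the covariance matrix of $\xi$ has range in $K_{I_0}$. Its nonzero eigenvalues $c_j$ are at most 1 and sum to $\tau$.

The corresponding eigenvalues of $E(\xi\xi^T/|\xi|^2\mid X)$ sum to one and equal $c_j\gamma(c_j)$, where
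$$\gamma(c)=\int_0^\infty(1+2sc)^{-1}\prod_j(1+2sc_j)^{-1/2}\,ds.$$
This follows from $|\xi|^{-2}=\int_0^\infty e^{-s|\xi|^2}ds$; compare Dürre, Tyler and Vogel (2016). The function $\gamma$ decreases and $c\gamma(c)$ increases. So the largest eigenvalue is $c_{\max}\gamma(c_{\max})\le1/\tau$, and
$$E(r_0^Tr_\ell)^2\le E\min(1,\delta/\tau).$$

The space $K_{I_0}$ is uniformly distributed. Thus $\tau/k$ is an average of $k$ variables, each with the $\mathrm{Beta}(\omega/2,\ell/2)$ distribution. Such a variable is a ratio $\chi^2_\omega/\chi^2_M$ independent of its denominator. Jensen's inequality then gives
$$E\{M\tau/(k\omega)-1\}^4\le E(\chi^2_\omega/\omega-1)^4\le60/\omega^2.$$
So $1/\tau\le(1+\omega^{-1/8})M/(k\omega)$, except with probability at most $C\omega^{-3/2}$. Hence
$$E(r_0^Tr_\ell)^2\le(1+\omega^{-1/8})\frac M{k\omega}E\delta+C\omega^{-3/2}.$$

Let $k'=\min(k,\lfloor M/2\rfloor)\ge k/3$. For $\ell\le k'$, use $\delta\le1$ and $\omega\ge M/2$, which gives a bounded total. For $\ell>k'$, (14) gives a total of at most
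$$C+\sum_{k'<\ell<M}\frac{1+(M-\ell)^{-1/8}}{\ell-1}\le\log(M/k)+C.$$
Thus $V(\Psi^r)\le2\log(M/k)+C$. ∎

**Proof of Theorem 4[b].** Fix $0<\eta<1/4$ and put
$$q=\lfloor\eta^2d\rfloor,\qquad\nu=d+q,\qquad b=q-k+1,\qquad\Lambda=\log(q/k).$$
Then $b\sim q$ and $\Lambda\sim\log(M/k)$. Since $V_*\ge b/R_b$, it suffices to bound $R_b$ from above.

*Step 1: passage to dimension $q$.* Consider the $b$ windows $\{j+1,\dots,j+M\}$, $0\le j\le q-k$, inside $[\nu]$. The space $K_{[\nu]}$ is a uniform $q$-dimensional subspace of $\mathbb R^\nu$. We may represent it as the column space of a $\nu\times q$ standard normal matrix $G$ with rows $g_i^T$. The contrasts of the $j$-th window then form the space $G\mathcal L_j$, where
$$\mathcal L_j=\{v\in\mathbb R^q:\ g_i^Tv=0\text{ for }i\le j\text{ and for }i>j+M\}.$$
Every admissible matrix has the form $GAG^T$. Here $A$ is a sum of positive semidefinite matrices with ranges in the spaces $\mathcal L_j$.

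The singular values of $G$ lie in $[\sqrt\nu-\sqrt q-t,\ \sqrt\nu+\sqrt q+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=\eta\sqrt\nu$, and noting that effective ranks never exceed $q$, we obtain
$$R_b\le\Big(\frac{1+2\eta}{1-2\eta}\Big)^4E\sup_A\operatorname{er}(A)+2qe^{-\eta^2\nu/2}.\tag{15}$$
The last term is $o(q/\Lambda)$.

The indices $j$ within $q/\Lambda^2$ of $0$ or of $q-k$ contribute a matrix of rank $O(k+q/\Lambda^2)=o(q/\Lambda)$. By (4), we may omit them from $A$. Divide the remaining indices into at most $q/k+1$ groups of at most $k$ consecutive indices.

*Step 2: a test matrix.* Let $\pi_j$ be the projection onto $\mathcal L_j$, and put $W=k^{-1}\sum_{j=0}^{q-k}\pi_j$. Fix a group $\mathcal G=\{j_0,\dots,j_1\}$, and condition on $g_1,\dots,g_{j_0}$ and $g_{M+1},\dots,g_\nu$. This determines the nested spaces
$$\mathcal F_\ell=\{v:\ g_i^Tv=0\text{ for }i\le j_0\text{ and for }i>j_0+\ell+M\},\qquad\dim\mathcal F_\ell=k+\ell.$$
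Let $f_\ell$ be the projection onto $\mathcal F_\ell$, and put $D=D_{\mathcal G}=f_{j_1-j_0}$. The range of $D$ has dimension less than $2k$ and contains $\mathcal L_j$ for every $j\in\mathcal G$.

The space $\mathcal L_{j_0+\ell}$ is the part of $\mathcal F_\ell$ orthogonal to $g_{j_0+1},\dots,g_{j_0+\ell}$. These vectors are independent of the conditioning because $q\le M$. So $\mathcal L_{j_0+\ell}$ is uniform in $\mathcal F_\ell$, and
$$C_\ell=\pi_{j_0+\ell}-\frac k{k+\ell}f_\ell$$
has conditional mean zero and trace zero. The same argument, started at any index $j$, gives $E\operatorname{tr}(\pi_j\pi_{j+\ell})=k^2/(k+\ell)$. Therefore
$$E\|W\|^2\le q(2\Lambda+C),\tag{16}$$
and, for $\ell\le\ell'$,
$$E\operatorname{tr}(C_\ell C_{\ell'})=k^2\Big(\frac1{k+\ell'-\ell}-\frac1{k+\ell'}\Big).$$

Now let $k\le\ell\le\ell'$. The conditional law of $(C_\ell,C_{\ell'})$ is invariant under orthogonal transformations of $\mathcal F_\ell$. In $E\operatorname{tr}(DC_\ell DC_{\ell'})$ we may thus replace $D$ by an independent uniform projection $\tilde D$ of the same rank in $\mathcal F_\ell$.

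On the symmetric matrices over $\mathcal F_\ell$, the map $B\mapsto E\tilde DB\tilde D$ is positive semidefinite, has trace at most $2k^2$, and commutes with orthogonal conjugation. The traceless matrices form an irreducible subspace of dimension at least $(k+\ell)^2/2$. The map therefore acts on them as a scalar in $[0,\,4k^2/(k+\ell)^2]$. It follows that
$$E\Big\|\frac1k\sum_{\ell\ge k}DC_\ell D\Big\|^2\le\sum_{\ell\ge k}\frac{8k^2}{(k+\ell)^2}\sum_{\ell'\ge\ell}\Big(\frac1{k+\ell'-\ell}-\frac1{k+\ell'}\Big)\le8k^2\sum_{\ell\ge k}\frac{1+\log(1+\ell/k)}{(k+\ell)^2}\le Ck.$$

Reversing the order of the observations gives the same bound for the indices $j_1-\ell$, $\ell\ge k$. On each side, $\ell$ runs at least up to $q/\Lambda^2$. Dropping the remaining positive semidefinite terms of $W$, we conclude that
$$D_{\mathcal G}WD_{\mathcal G}\succeq\vartheta D_{\mathcal G}+\mathcal R_{\mathcal G},\qquad\vartheta=2\Lambda-4\log\Lambda-C,\qquad E\|\mathcal R_{\mathcal G}\|^2\le Ck.\tag{17}$$

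*Step 3: conclusion.* Write $A=\sum_{\mathcal G}A_{\mathcal G}$ according to the groups. Each $A_{\mathcal G}$ is positive semidefinite with range inside that of $D_{\mathcal G}$, and $\sum\|A_{\mathcal G}\|^2\le\|A\|^2$. By (17),
$$\vartheta\operatorname{tr}A\le\operatorname{tr}(AW)-\sum_{\mathcal G}\operatorname{tr}(A_{\mathcal G}\mathcal R_{\mathcal G})\le\|A\|\Big\{\|W\|+\Big(\sum_{\mathcal G}\|\mathcal R_{\mathcal G}\|^2\Big)^{1/2}\Big\}.$$
The factor in braces does not depend on $A$. Hence (16) and (17) give
$$E\sup_A\operatorname{er}(A)\le\frac{\{\sqrt{q(2\Lambda+C)}+\sqrt{Cq}\}^2}{\vartheta^2}=(1+o(1))\frac q{2\Lambda}.$$
Insert this in (15) and let $\eta\downarrow0$. ∎

**Proof of Corollary 1.** Note that $M/k=1+d/k$. The upper bound follows from Theorem 3[a] when $M/k\le2$, and from (13) otherwise. By Theorem 4[b], the lower bound holds once $M/k$ exceeds some absolute constant $c_0$. For $M/k\le c_0$, Theorem 3[a] gives
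$$V_*-1\ge\frac d{2M}\ge\frac{\log(1+d/k)}{2c_0}.\qquad∎$$

## References

Bellec, P. C., Du, J.-H., Koriyama, T., Patil, P. and Tan, K. (2024). Corrected generalized cross-validation for finite ensembles of penalized estimators. arXiv:2310.01374.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *Journal of the Royal Statistical Society, Series B*, **37** 149–192.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *The Annals of Probability*, **32** 1985–2028.

Dai, W., Tong, T. and Zhu, L. (2017). On the choice of difference sequence in a unified framework for variance estimation in nonparametric regression. *Statistical Science*, **32** 455–468.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366. North-Holland.

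Dürre, A., Tyler, D. E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statistics and Probability Letters*, **111** 80–85.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics*, **9** 586–596.

Fan, J. and Wu, Y. (2008). Semiparametric estimation of covariance matrices for longitudinal data. *Journal of the American Statistical Association*, **103** 1520–1533.

Hall, P., Kay, J. W. and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika*, **77** 521–528.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, **19** 293–325.

Lam, C. and Fan, J. (2008). Profile-kernel likelihood inference with diverging number of parameters. *The Annals of Statistics*, **36** 2232–2260.

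Peng, H., Xie, C. and Zhao, J. (2018). Fast inference procedures for semivarying coefficient models via local averaging. arXiv:1810.04448.

Wang, L., Brown, L. D. and Cai, T. T. (2011). A difference based approach to the semiparametric partial linear model. *Electronic Journal of Statistics*, **5** 619–641.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters*, **57** 135–143.

Zhou, Y., Cheng, Y., Dai, W. and Tong, T. (2018). Optimal difference-based estimation for partially linear models. *Computational Statistics*, **33** 863–885.
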